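# TWO LABELS, NO NUMERICAL CERTIFICATE: A SHORT PROOF THAT FINITE HISTORY REDUCES ADAPTATION LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector can retain its optimal past decisions and still discard what it needs for future learning. Anonymous (2026) makes this precise in a 1024-dimensional Gaussian model. Coordinates learned from history reach expected AUROC 0.75 with two current labels, whereas past decisions alone require at least 202. The original proof combines an exact minimax calculation, several concentration bounds, and interval arithmetic over 60,000 rectangles. We give a short proof that can be checked by hand. One reflection of the posterior bounds the performance of every learner that keeps only past decisions. For the two-label readout, a single matrix with one small eigenvalue reduces the analysis to a scalar integral, and history enters through two expectations. With the estimator, readout, and sample sizes unchanged, the argument gives expected AUROC above 0.79 and a lower bound of 298 labels.

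## 1 INTRODUCTION

Forensic detectors must adapt as image generators and processing pipelines change. The cost of adaptation depends on what they keep from earlier data. The main theorem of Anonymous (2026, Proposition 1), which we call *the source paper*, compares two choices: exact historical posterior functions, and coordinates estimated from historical observations. The second choice reduces a necessary budget of 202 current labels to a sufficient budget of two.

Most of the original proof concerns the two-label guarantee. It confines the learned direction, two normalization scales, and a random Gram matrix to high-probability ranges. It then bounds the AUROC on a grid and certifies the resulting sum by computer.

These steps can be avoided because *the sum and difference of the two current examples are independent*. The ridge slope is a positive multiple of $P^{-1}x$, where $x$ is their normalized difference and $P$ depends only on their sum and on history. The normalized difference $x'$ of a test pair is an independent copy of $x$. Expected AUROC is therefore exactly $\Pr(x^\top P^{-1}x'>0)$, which can be bounded by diagonalizing $P$.

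This note has three contributions.

- **Two-label guarantee.** We prove it without tail bounds, random-matrix estimates, or computer assistance (Appendices A.2–A.3).
- **Label lower bound.** A reflection argument covers arbitrary randomized, nonlinear learners without identifying an optimal one (Appendix A.1).
- **Explicit bounds.** Both arguments apply in every dimension $d>4$ and improve the original constants at $d=1024$ (Section 3.2).

## 2 Related Work

**Past decisions and future learning.** The model, the learner, and the separation theorem are due to Anonymous (2026), whose Appendix K is the only earlier proof we know. We reuse its uniform prior, signed sample sums, historical moment calculations, and sum–difference rotation of the support. Every fact needed from that paper is derived again below. Jenkinson Alvarez (2026) and Guo (2026) study a related phenomenon in regularized least squares, where a state sufficient for prediction can be insufficient for updating.

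**Learning from one example per class.** Bleakley & Ramdas (2026) show that the nearest-neighbor rule beats chance for distinct Gaussians with a common covariance. They use products of independent Gaussians, orthogonal diagonalization, and stochastic ordering. Lemma 4 uses the same devices, together with an eigenvalue gap, to obtain a quantitative margin. The ordering is the scalar case of the inequality of Anderson (1955). Lemma 3 is an instance of the classical link between least squares and discriminant directions (Fisher, 1936; Zhang et al., 2010).

**Lower bounds from symmetry.** Spherical parameter families are standard in high-dimensional classification lower bounds (Rohban et al., 2013; Ghosh et al., 2026). Our argument applies the two-point comparison of Le Cam (1973) to the test pair after conditioning on the training data.

## 3 Learning from History in the Gaussian Model

### 3.1 Setting and Learning Objective

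**Historical and current distributions.** Let $d>4$, and let $u,w\in\mathbb R^d$ be unknown orthogonal unit vectors. For $j,y\in\{-1,+1\}$, class $y$ of historical distribution $j$ is

$$\mathcal N\big(y(u+jw),\Sigma_j\big),\qquad \Sigma_j=I+uu^\top+j(wu^\top+uw^\top).$$

The classes have equal priors. The current classes are $\mathcal N(yu,I)$. For independent test examples $X'_\pm\sim\mathcal N(\pm u,I)$, a score $f$ has population AUROC

$$\mathrm{AUC}_u(f)=\Pr\{f(X'_+)>f(X'_-)\}+\tfrac12\Pr\{f(X'_+)=f(X'_-)\}.$$

**Keeping past decisions.** A *rule-memory learner* receives both exact historical posterior functions, the vector $w$, and $n$ independent current examples, $n/2$ per class. It may use any measurable procedure, with independent randomization, to output a score.

**Keeping learned coordinates.** The representation learner receives independent historical observations $(H_i,y_i)_{i\le T}$ and $(B_i)_{i\le M}$. Each sample is divided equally among the four pairs $(j,y)$, so $T$ and $M$ are positive multiples of four. The learner computes

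$$h=\frac1T\sum_i y_iH_i,\qquad e=\frac h{\|h\|},\qquad D=\frac1M\sum_i\|B_i\|^2,\qquad \kappa=\frac1M\sum_i(e^\top B_i)^2.$$

Almost surely $h\ne0$ and $D,\kappa>0$. Its coordinates are given by the linear map

$$La=\begin{bmatrix}a/\sqrt D\\ e^\top a/\sqrt\kappa\end{bmatrix},\qquad a\in\mathbb R^d.$$

Given two independent current examples $X_\pm\sim\mathcal N(\pm u,I)$, it outputs $\widehat f(a)=g^\top La+b$, where $(g,b)$ minimizes

$$\sum_{y=\pm1}\big(g^\top LX_y+b-y\big)^2+\lambda\big(\|g\|^2+b^2\big).\tag{1}$$

The source paper takes $\lambda=0.2$.

### 3.2 The Reduction in Adaptation Labels

**Proposition 1 (Label separation).** *Let $d=1024$, $T=16{,}384$, $M=4{,}096$, and $\lambda=0.2$. For all orthogonal unit vectors $u,w$, the readout with **two current labels** satisfies*

$$\mathbb E\,\mathrm{AUC}_u(\widehat f)>0.79,$$

*where the expectation covers both historical samples and the current examples. A rule-memory learner that guarantees expected AUROC at least $0.75$ for all such $u,w$ needs **at least 298 current labels**.*

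This implies Proposition 1 of the source paper, whose constants are 0.75 and 202. It also exceeds the sharper value 0.767894931 in that paper's Corollary 2. It follows from two general bounds.

**Proposition 2 (Bounds in every dimension).** *Let $d>4$.*

*(a) For every unit vector $w$ and every rule-memory learner with $n\ge2$ labels,*

$$\inf_{u\perp w,\ \|u\|=1}\mathbb E\,\mathrm{AUC}_u(f)\le\Phi\left(\sqrt{\frac{2(n+3)}{n+d+1}}\right),\tag{2}$$

*where $\Phi$ is the standard normal distribution function.*

*(b) Put $\eta=3.5/(d-4)$. For all $T,M$ as above, all $\lambda>0$, and all orthogonal unit vectors $u,w$,*

$$\mathbb E\,\mathrm{AUC}_u(\widehat f)\ge0.85-0.35\left(\sqrt{\frac{d+1}T}+\sqrt\eta\right)^2-\frac{\eta\sqrt d}5.\tag{3}$$

Appendix A proves both propositions.

## 4 METHODOLOGY

**Reflecting the unknown direction.** Under a uniform prior, the current data cannot distinguish $u$ from its reflection across the line of the projected signed sample sum. When $n$ is small relative to $d$, these two directions are nearly opposite. No score ranks well for both.

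**Isolating one eigenvalue.** The matrix $P$ has one eigenvalue of order at most $1/d$ on average, with an eigenvector near $e$. Its other eigenvalues are at least one. After rescaling, $x^\top P^{-1}x'$ is thus one product of Gaussians plus $d-1$ products with small weights. The means of those extra products can only help, and their combined fluctuation has order at most $d^{-1/2}$. One integral bounds the resulting loss.

Table 1: **Ingredients of the two proofs.** Lemma numbers in the middle column refer to the source paper.

| Step | Original proof | Present proof |
|---|---|---|
| Rule memory | Exact minimax rule and a derivative bound (Lemma 3, Corollary 1) | Reflection and Cauchy–Schwarz |
| Historical state | Exact estimation law, concentration, union bounds (Lemmas 4–8) | Two expectations |
| Ridge slope | Entrywise inversion and singular-value tails (Lemma 9) | One normal equation |
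| Expected AUROC | Interval arithmetic on 60,000 rectangles (Lemma 9) | Diagonalization and one elementary integral |

## 5 Conclusion

The historical label separation has an elementary proof at full strength. The proof also shows that the guarantee holds for every positive ridge penalty and needs only four normalization observations. It does not recover the source paper's exact minimax formula, an auxiliary result that the separation does not require.

## AI USE AND REPRODUCIBILITY STATEMENT

An AI system developed and wrote this note. No code was run. Appendix A.4 gives the arithmetic behind the stated constants.

## A Proof of the Label Separation

We treat rule memory first, followed by the historical state, the readout, and the constants.

### A.1 What past decisions leave unknown

Since $\Sigma_j(jw)=u+jw$, the historical log-odds at a point $a$ are $2jw^\top a$. Once $w$ is fixed, the retained posteriors are the same for every $u$.

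**Lemma 1 (Two directions).** *For every score $f$ and all unit vectors $u,u'$,*

$$\mathrm{AUC}_u(f)+\mathrm{AUC}_{u'}(f)\le2\Phi\big(\|u+u'\|/\sqrt2\big).$$

*Proof.* The quantity $\mathrm{AUC}_u(f)$ is the mean of a fixed $[0,1]$-valued function under $\mathcal N((u,-u),I_{2d})$. Two Gaussians with identity covariance and means at distance $r$ have total variation distance $2\Phi(r/2)-1$. Taking $r=\sqrt2\|u+u'\|$ gives

$$\mathrm{AUC}_u(f)-\mathrm{AUC}_{-u'}(f)\le2\Phi\big(\|u+u'\|/\sqrt2\big)-1.$$

Exchanging the test examples shows that $\mathrm{AUC}_{-u'}(f)=1-\mathrm{AUC}_{u'}(f)$. □

*Proof of Proposition 2(a).* Draw $u$ uniformly from the unit sphere of $w^\perp$. For the current sample $(X_i,y_i)_{i\le n}$, let $S$ be the projection of $\sum_iy_iX_i$ onto $w^\perp$. It is nonzero almost surely. Set

$$c=\frac{u^\top S}{\|S\|},\qquad u'=2c\frac S{\|S\|}-u.$$

Condition on the sample and the learner's randomness, which fixes $f$. The posterior density of $u$ on the sphere is proportional to $\exp(u^\top S)$. The map $u\mapsto u'$ is an orthogonal map of $w^\perp$ that fixes $S$, so it preserves the posterior. Since $\|u+u'\|=2|c|$, Lemma 1 and concavity of $\Phi$ on $[0,\infty)$ give

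$$\mathbb E\,\mathrm{AUC}_u(f)=\tfrac12\mathbb E\big[\mathrm{AUC}_u(f)+\mathrm{AUC}_{u'}(f)\big]\le\mathbb E\,\Phi(\sqrt2|c|)\le\Phi\big(\sqrt{2\mathbb Ec^2}\big).$$

Given $u$, the vector $S/\sqrt n$ is $\sqrt n\,u$ plus a standard Gaussian in $w^\perp$. Hence $1-c^2=Q/(A+Q)$, where $A$ is the square of an $\mathcal N(\sqrt n,1)$ variable and $Q\sim\chi^2_{d-2}$ is independent of $A$. Using $\mathbb EA=n+1$ and $\mathbb EQ^2=d(d-2)$, Cauchy–Schwarz yields

$$1-\mathbb Ec^2\ge\frac{(\mathbb EQ)^2}{\mathbb E[Q(A+Q)]}=\frac{d-2}{n+d+1}.$$

Thus $\mathbb Ec^2\le(n+3)/(n+d+1)$. The infimum over $u$ is at most the prior average, which proves Equation 2. □

### A.2 Two expectations for the historical state

For unit vectors $a,a'$, write $\sin(a,a')=\sqrt{1-(a^\top a')^2}$. This is the distance from $a$ to the line spanned by $a'$.

**Lemma 2 (Historical moments).** *Let $z\sim\mathcal N(0,I)$ be independent of history, and define*

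$$\delta=\frac{\kappa+(e^\top z)^2/2}D.\tag{4}$$

*Then $\mathbb E\sin^2(u,e)\le(d+1)/T$ and $\mathbb E\delta\le\eta$.*

*Proof.* Balanced sampling gives $\mathbb Eh=u$, and $\operatorname{tr}\Sigma_j=d+1$ gives $\mathbb E\|h-u\|^2=(d+1)/T$. Since $h$ lies on the line spanned by $e$, we have $\sin(u,e)\le\|h-u\|$. This proves the first claim.

For the second, condition on $e$. Averaged over $(j,y)$, the second-moment matrix of a historical observation is $I+2uu^\top+ww^\top\preceq3I$. The numerator of Equation 4 therefore has mean at most $3.5$.

Let $\Pi$ project onto a $(d-3)$-dimensional subspace orthogonal to $u,w,e$. Because $\Pi\Sigma_j=\Pi$, each $\Pi B_i$ is a standard Gaussian in that subspace. It is uncorrelated with $e^\top B_i$, and hence independent of it. Consequently

$$R=\sum_i\|\Pi B_i\|^2\sim\chi^2_{M(d-3)}$$

is independent of the numerator, and $D\ge R/M$. The identity $\mathbb E[1/\chi_k^2]=1/(k-2)$ for $k>2$ gives

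$$\mathbb E[\delta\mid e]\le\frac{3.5M}{M(d-3)-2}\le\frac{3.5}{d-4}.\qquad\square$$

### A.3 An analytic bound for the two-label readout

Define

$$x=\frac{X_+-X_-}{\sqrt2},\qquad z=\frac{X_++X_-}{\sqrt2},\qquad x'=\frac{X'_+-X'_-}{\sqrt2}.$$

These vectors are mutually independent and independent of history. Their laws are $x,x'\sim\mathcal N(\sqrt2u,I)$ and $z\sim\mathcal N(0,I)$.

**Lemma 3 (Ridge direction).** *The slope $\beta=L^\top g$ of $\widehat f$ is a positive multiple of $P^{-1}x$, where*

$$P=I-\frac D{D+\kappa}ee^\top+\frac{zz^\top}{(2+\lambda)D}.$$

*With $\delta$ as in Equation 4,*

$$P\succ0,\qquad P\succeq I-ee^\top,\qquad e^\top Pe\le\delta.\tag{5}$$

*Proof.* Equation 5 follows from $0<D/(D+\kappa)<1$ and

$$e^\top Pe=\frac\kappa{D+\kappa}+\frac{(e^\top z)^2}{(2+\lambda)D}.$$

The two squared residuals in Equation 1 sum to $(\beta^\top x-\sqrt2)^2+(\beta^\top z+\sqrt2b)^2$. Minimizing the objective over $b$ leaves

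$$(\beta^\top x-\sqrt2)^2+\frac\lambda{2+\lambda}(\beta^\top z)^2+\lambda\|g\|^2.$$

Set its gradient in $g$ to zero and multiply by $(L^\top L)^{-1}L^\top$ to obtain

$$\lambda\left[(L^\top L)^{-1}+\frac{zz^\top}{2+\lambda}\right]\beta=(\sqrt2-\beta^\top x)\,x.$$

Since $L^\top L=I/D+ee^\top/\kappa$, the bracket equals $DP$. Thus $\beta=tP^{-1}x$, where $\lambda Dt=\sqrt2-t\,x^\top P^{-1}x$. Solving gives $t=\sqrt2/(\lambda D+x^\top P^{-1}x)>0$. □

**Lemma 4 (One small eigenvalue).** *Fix unit vectors $u,e$, a number $\delta$, and a symmetric matrix $P$ satisfying Equation 5. For independent $x,x'\sim\mathcal N(\sqrt2u,I)$,*

$$\Pr(x^\top P^{-1}x'>0)\ge0.85-0.35\big(\sin(u,e)+\sqrt\delta\big)^2-\frac{\delta\sqrt d}5.$$

*Proof.* We twice use the following consequence of concavity:

$$\Phi(\theta t)-\tfrac12\ge\theta\big(\Phi(t)-\tfrac12\big),\qquad t\ge0,\quad0\le\theta\le1.\tag{6}$$

**The spectrum.** Let $0<p_1\le\dots\le p_d$ be the eigenvalues of $P$. Then $p_1\le e^\top Pe\le\delta$. The span of the first two eigenvectors contains a unit vector $a\perp e$, so $p_2\ge a^\top Pa\ge1$.

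Choose a unit eigenvector $v$ for $p_1$ with $\rho=u^\top v\ge0$. It satisfies $\sin^2(e,v)=v^\top(I-ee^\top)v\le p_1\le\delta$. Splitting $u$ into its components orthogonal and parallel to $e$ bounds its distance to the line of $v$:

$$\sqrt{1-\rho^2}\le\sin(u,e)+|u^\top e|\sin(e,v)\le\sin(u,e)+\sqrt\delta.\tag{7}$$

**Removing the other means.** In an orthonormal eigenbasis starting with $v$,

$$p_1\,x^\top P^{-1}x'=x_1x_1'+\sum_{i\ge2}r_ix_ix_i',\qquad 0<r_i=p_1/p_i\le\delta.$$

The summands are independent, and $x_1,x_1'\sim\mathcal N(m,1)$ with $m=\sqrt2\rho$. In the identity

$$4x_ix_i'=(x_i+x_i')^2-(x_i-x_i')^2,$$

the sum and difference are independent, and only the law of the sum depends on the common mean of $x_i,x_i'$. A Gaussian of fixed variance gives an interval $[-t,t]$ the most mass when its mean is zero. Hence $x_ix_i'$ stochastically dominates a product $\xi_i\xi_i'$ of independent standard Gaussians.

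Make this replacement independently for each $i\ge2$, and put $\sigma^2=\sum_{i\ge2}r_i^2\xi_i^2$. Given $x_1$ and the $\xi_i$, the new sum has law $\mathcal N(mx_1,x_1^2+\sigma^2)$. Therefore

$$\Pr(x^\top P^{-1}x'>0)\ge\mathbb E\,\Phi\left(\frac{mx_1}{\sqrt{x_1^2+\sigma^2}}\right),\tag{8}$$

where $\sigma$ is independent of $x_1$ and $\mathbb E\sigma\le\sqrt{\mathbb E\sigma^2}\le\delta\sqrt d$.

**The scalar bound.** With $\sigma$ replaced by zero, the right side of Equation 8 is

$$\Phi(m)^2+\Phi(-m)^2=\tfrac12+2\big(\Phi(\sqrt2\rho)-\tfrac12\big)^2\ge\tfrac12+0.35\rho^2.\tag{9}$$

This uses Equation 6 and

$$2\big(\Phi(\sqrt2)-\tfrac12\big)^2=\frac1\pi\left(\int_0^1\exp(-t^2)\,dt\right)^2\ge\frac1\pi\left(1-\frac13+\frac1{10}-\frac1{42}\right)^2=\frac{676}{1225\pi}>0.35.$$

Restoring $\sigma$ cannot decrease the integrand in Equation 8 when $x_1<0$. When $x_1=t>0$, Equation 6 bounds the decrease by $\frac12\big(1-t/\sqrt{t^2+\sigma^2}\big)$. The density of $x_1$ is at most $1/\sqrt{2\pi}$. Given $\sigma$, the expected decrease is thus at most

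$$\frac1{2\sqrt{2\pi}}\int_0^\infty\left(1-\frac t{\sqrt{t^2+\sigma^2}}\right)dt=\frac\sigma{2\sqrt{2\pi}}\le\frac\sigma5.\tag{10}$$

Equations 8–10 give $\Pr(x^\top P^{-1}x'>0)\ge\frac12+0.35\rho^2-\delta\sqrt d/5$. Substituting Equation 7 finishes the proof. □

*Proof of Proposition 2(b).* By Lemma 3, $\widehat f(X'_+)-\widehat f(X'_-)$ has the sign of $x^\top P^{-1}x'$, which is nonzero almost surely. Hence

$$\mathbb E\,\mathrm{AUC}_u(\widehat f)=\Pr(x^\top P^{-1}x'>0).$$

Conditioning on history and $z$ fixes $e,\delta,P$ and leaves the law of $(x,x')$ unchanged. Apply Lemma 4 and take expectations. Lemma 2 gives $\mathbb E\delta\le\eta$ and, with the triangle inequality in $L^2$,

$$\mathbb E\big(\sin(u,e)+\sqrt\delta\big)^2\le\left(\sqrt{\frac{d+1}T}+\sqrt\eta\right)^2.$$

This proves Equation 3. □

### A.4 Explicit constants

*Proof of Proposition 1.* At $d=1024$, we have $\eta=7/2040$. Thus $\sqrt\eta<0.059$ and $\eta\sqrt d/5<0.022$. Also $\sqrt{1025/16384}<0.251$. Equation 3 gives

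$$\mathbb E\,\mathrm{AUC}_u(\widehat f)>0.85-0.35(0.31)^2-0.022=0.794365.$$

A rule-memory learner with at most 296 labels can be viewed as one with exactly 296 that ignores the extras. At $n=296$, the argument of $\Phi$ in Equation 2 is $\sqrt{598/1321}<0.673$. Integrating $\exp(-t^2/2)\le1-t^2/2+t^4/8$ gives

$$\Phi(0.673)\le\frac12+\frac1{\sqrt{2\pi}}\left(0.673-\frac{0.673^3}6+\frac{0.673^5}{40}\right)<\frac12+0.399\cdot0.626<0.75.$$

Such a learner therefore misses the target for some $u$. Balanced budgets are even, so at least 298 labels are necessary. □
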